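# Average Partial Effects beyond the Square-Root Sparsity Barrier in Correlated Random Effects Probit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on average partial effects (APEs) in probit and fractional probit panels with $n$ units, a fixed number $T$ of periods, $p$ regressors of effective sparsity $k$, and unrestricted serial dependence. We correct a Lasso fit by unit-specific polynomial regressions. A correction of order $m$ gives uniformly valid root-$n$ confidence intervals when $k\log p=o(n^{1-1/m})$. It needs no condition on the selected model and no sparsity of the inverse Hessian or of a Riesz representer. With continuously distributed covariates and $T\ge4$, one may take $m=\lfloor (T+3)/2\rfloor$, and the resulting exponent is the best possible in a condition on $k\log p$. For $m\ge4$ we also obtain the minimax rate $n^{-1/2}+(k\log p/n)^{m/2}$ over designs with $m$ bounded moments. In the same model, the slope coefficients cannot be estimated faster than $k\log p/n$. APEs therefore admit root-$n$ inference in a range where the slopes do not.

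JEL Classification: C14, C23, C25, C55

Keywords: Correlated random effects; Average partial effects; Higher-order debiasing; Approximate sparsity; Minimax rates

## 1 Introduction

A standard model for a binary or fractional outcome in a short panel is

$$E(Y_{is}\mid W_i,\alpha_i)=\Phi(W_{is}\beta_0+\alpha_i),\qquad s=1,\dots,T,\quad i=1,\dots,n. \tag{1}$$

Here $W_i$ is the covariate history and $\alpha_i$ is an unobserved effect. The correlated random effects (CRE) approach models the conditional mean of $\alpha_i$ with time-constant controls. It identifies APEs from the period-by-period means, so the dependence of the outcomes over time can be left unspecified.

Wooldridge and Zhu (2020), henceforth WZ, allow a high-dimensional set of controls with approximately sparse coefficients. Their main result, Theorem 4.2, gives asymptotic normality of a plug-in APE estimator. It requires the coefficients missed by the Lasso to be negligible. If the selected model has size of order $k$, it also requires $k^5\log p=o(n)$. Hirshberg and Wager (2020) remove the selection condition in the cross-sectional problem and reach $k\log p=o(\sqrt n)$. The general debiasing results of Chernozhukov, Newey and Singh (2022) and Bradic, Chernozhukov, Newey and Zhu (2019) allow denser regressions when a Riesz representer is sparse enough. Without additional structure, the square-root barrier is unavoidable for a linear regression coefficient (Cai and Guo, 2017).

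We show that, for APEs, the panel itself supplies enough structure to pass this barrier. Theorem 4.1 gives root-$n$ inference under $k\log p=o(n^{1-1/m})$, where the admissible order $m$ depends on the variation of the covariates within units. For continuously distributed covariates the thresholds are as follows.

| $T$ | 2, 3 | 4 | 5, 6 | 7, 8 | any $T\ge4$ |
|---|---|---|---|---|---|
| threshold for $k\log p$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{1-1/\lfloor (T+3)/2\rfloor}$ |

If the indices of different periods are separated and a rank condition holds, the exponent rises to $1-1/T$. Moreover, once $m\ge3$ and $p$ is polynomial in $n$, the bound on the $l_1$-norm of the coefficients that WZ maintain is enough by itself. No further sparsity is needed.

Two lower bounds accompany this result. Theorem 4.2 shows that the slopes remain subject to the square-root barrier, and that our rate for the APE is minimax optimal under our moment conditions when $m\geq4$. Theorem 4.3 shows that the exponents in the table cannot be raised.

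The idea of higher-order orthogonality is taken from Mackey, Syrgkanis and Zadik (2018). Bonhomme, Jochmans and Weidner (2024) apply it to panels with a fully specified likelihood. Our model has no likelihood, and its common parameter cannot be estimated at the root-$n$ rate. We rely instead on a familiar fact: independent normal heterogeneity that is left out of a probit model changes the scale of the slopes but not the APEs (Wooldridge, 2010, Chapter 15). Our estimator is built on a local, distribution-free version of this fact.

Section 2 states the model, Section 3 the procedure, and Section 4 the theory and comparisons with earlier work. Section 5 concludes. Proofs are in Sections A and B.

**Notation.** We write $|\cdot|_q$ for the $l_q$-norm and $|\cdot|$ for the Euclidean norm or the cardinality of a set. The $j$th coordinate vector is $\iota_j$, and $H^+$ is the Moore–Penrose inverse of $H$. The average over $i\in J$ is $\mathbb E_J$. The positive constants $c,C$ may change between lines and depend only on quantities declared fixed. We take $p\ge n$; for smaller $p$ the upper bounds hold with $\log n$ in place of $\log p$.

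## 2 Correlated random effects probit

Let $W_i$ be the $T\times d$ matrix with rows $W_{is}$, where $T\ge2$ and $d$ are fixed. The row vector $V_i$ has $p-d$ entries, the first equal to one. Its entries are functions of $W_i$ and of any time-constant covariates. Put $Z_i=(W_i,V_i)$, $X_{is}=[W_{is},V_i]$ and $\theta^*=(\beta^{*\top},\gamma^{*\top})^\top$.

**Assumption 2.1.** The triples $(Y_i,Z_i,\zeta_i)$ are i.i.d., the scalar $\zeta_i$ is unobserved, $Y_{is}\in[0,1]$, and

$$E(Y_{is}\mid Z_i,\zeta_i)=\Phi(W_{is}\beta^*+V_i\gamma^*+\zeta_i),\qquad s=1,\dots,T. \tag{2}$$

The model of WZ is the case $\zeta_i=0$. It arises from (1) when $\alpha_i=V_i\gamma_0+\eta_i$ with $\eta_i\sim\mathcal N(0,\sigma_\eta^2)$ independent of $Z_i$, after the coefficients are divided by $(1+\sigma_\eta^2)^{1/2}$. The term $\zeta_i$ may depend on $Z_i$ in any way. It allows for a series approximation error and for a small non-normal component of the heterogeneity.

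Fix a covariate $j\le d$ and a period $t$. The population and sample APEs are

$$\tau=E\tau_i,\qquad \bar\tau_n=\frac1n\sum_{i=1}^n\tau_i,\qquad\text{where }\ \tau_i=E[\beta_j^*\phi(X_{it}\theta^*+\zeta_i)\mid Z_i]. \tag{3}$$

Theorem 4.2 of WZ concerns $\bar\tau_n$. We treat both.

## 3 Inference procedure

### 3.1 Within-unit polynomial regressions

Fix an integer $m\ge2$, the order of the correction. Let $u\in\mathbb R^d$ be a unit vector and $r\in\{2,m\}$. Let $M_{ri}(u)$ be the projection of $\mathbb R^T$ onto the orthogonal complement of

$$\{(P(W_{is}u))_{s\le T}:\ P\text{ a polynomial of degree at most }r-2\}.$$

Thus $M_{2i}$ is the usual within transformation. For $r\ge3$ we have $M_{ri}(u)W_iu=0$. Accordingly, set $\Pi_2=I_d$, and $\Pi_r=I_d-uu^\top$ for $r\ge3$.

Let $\ell_i(u)\in\mathbb R^T$ be the shortest vector such that

$$\sum_{s=1}^T\ell_{is}(u)P(W_{is}u)=P'(W_{it}u)\quad\text{for all }P\text{ of degree at most }m-2. \tag{4}$$

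These are numerical differentiation weights, and they vanish when $m=2$. If (4) has no solution, set $\ell_i(u)=0$.

Given a slope estimate $b$ and fitted effects $h_i$, let $u=b/|b|$, with $u=\iota_1$ if $b=0$. Define the fitted indices and working residuals

$$z_{is}=W_{is}b+h_i,\qquad R_{is}=\frac{Y_{is}-\Phi(z_{is})}{\phi(z_{is})}. \tag{5}$$

On a set $J$ of units, compute

$$\hat H_r=\mathbb E_J[W_i^\top M_{ri}W_i],\qquad \hat e_r=\hat H_r^+\,\mathbb E_J[W_i^\top M_{ri}R_i]. \tag{6}$$

This regresses $R_{is}$ on $W_{is}$ and a unit-specific polynomial in $W_{is}u$. It is a generalized within regression of the kind studied by Chamberlain (1992).

### 3.2 L1-regularized pooled QMLE and its correction

Split the units into folds $I_0,\dots,I_{m-2}$ of size $n_1$ and a main sample $I$ of size $N=n-(m-1)n_1$. We allow any $n/\log n\le n_1\le n/m$.

*Step 1.* With $\lambda_n=c_\lambda\sqrt{\log p/n_1}$, compute the first-step estimator of WZ on $I_0$:

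$$\hat\theta\in\arg\min_\theta\Big\{-\mathbb E_{I_0}\sum_{s}\big[Y_{is}\log\Phi(X_{is}\theta)+(1-Y_{is})\log\Phi(-X_{is}\theta)\big]+\lambda_n|\theta|_1\Big\}. \tag{7}$$

Let $b^0=\hat\beta$. Let $h_i$ be $V_i\hat\gamma$ truncated to $[-K,K]$, where $K$ is the bound in Assumption 4.1 below. The $h_i$ are not updated again.

*Step 2.* For $l=1,\dots,m-2$, compute (6) on $I_l$ at $b=b^{l-1}$, and set

$$b^1=b^0+\hat e_2,\qquad b^l=b^{l-1}+uu^\top\hat e_2+\hat e_m\quad(l\ge2). \tag{8}$$

*Step 3.* On $I$, at $b=b^{m-2}$, define

$$q_i=\phi(z_{it})(u_j\ell_i-b_jz_{it}\iota_t)\in\mathbb R^T,\qquad g_i=\phi(z_{it})(\iota_j-u_jW_i^\top\ell_i)\in\mathbb R^d. \tag{9}$$

Put $\hat g=\mathbb E_Ig_i$ and $\hat a_i=q_i+M_{mi}W_i\hat H_m^+\hat g$. The estimator is

$$\hat\tau=\mathbb E_I\big[b_j\phi(z_{it})+\hat a_i^\top R_i\big]. \tag{10}$$

The variance estimators for the two targets are

$$\hat\sigma^2=\mathbb E_I\big[(b_j\phi(z_{it})+\hat a_i^\top R_i-\hat\tau)^2\big],\qquad \hat\sigma_0^2=\mathbb E_I\big[(\hat a_i^\top R_i)^2\big].$$

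After the Lasso, only matrices of fixed dimension are inverted.

**Some intuitions**

If the fitted index $z$ misses the true index by $v$, the working residual has mean

$$F(z,v)=\frac{\Phi(z+v)-\Phi(z)}{\phi(z)}=\int_0^ve^{-zy-y^2/2}\,dy=v-\frac z2v^2+\frac{z^2-1}6v^3-\cdots. \tag{11}$$

The coefficient of $v^r$ is a polynomial of degree $r-1$ in $z$. The high-dimensional part of the error $v$ is the same in every period. Up to terms of order $|v|^m$, its effect on a unit's residuals is therefore a polynomial of degree $m-2$ in the index. Step 3 fits this polynomial for each unit and differentiates the corrected response curve.

The term $-zv^2/2$ is linear in the index, so it is confounded with the scale of $\beta^*$. This is why the slopes are hard to estimate. The APE depends only on the response curve, so the two effects need not be separated. What is needed is an accurate estimate of the *direction* of $\beta^*$, which Step 2 provides.

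## 4 Theoretical results

Fix $K\ge1$ and $\nu>0$. The distribution of the data and the numbers $p$, $k\ge1$ and $\rho\ge0$ may vary with $n$. Let

$$H_r(u)=E[W_i^\top M_{ri}(u)W_i],\qquad \mathcal U=\{u:\ |u|=1,\ |(I_d-uu^\top)\beta^*|\le1/K\}.$$

**Assumption 4.1.**

(i) $|X_{is}|_\infty\le K$, $|\beta^*|\le K$ and $|V_i\gamma^*|\le K$.

(ii) $\lambda_{\min}(\sum_sE[X_{is}^\top X_{is}])\ge1/K$.

(iii) $\sum_{l\le p}\min\{1,|\theta_l^*|\sqrt{n/\log p}\}\le k$.

(iv) $\lambda_{\min}(\operatorname{var}(Y_i\mid Z_i))\ge1/K$.

**Assumption 4.2 (Within variation).** $\lambda_{\min}(H_2)\ge1/K$. For every $u\in\mathcal U$, we have $H_m(u)\succeq\Pi_m/K$, equation (4) is solvable almost surely, and $E|\ell_i(u)|^{2+\nu}\le K$.

**Assumption 4.3 (Moments).** For all $u\in\mathcal U$ and all unit vectors $\Delta$,

$$E|V_i\Delta|^3\le K,\qquad E[(1+|\ell_i(u)|)|V_i\Delta|^m]\le K,\qquad E[(1+|\ell_i(u)|)|\zeta_i|^m]\le K\rho^m.$$

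Let $\mathcal M_m(k,\rho)$ be the class of models that satisfy Assumptions 2.1 and 4.1–4.3.

*Remark.* Assumption 4.1(iii) is the capped-$l_1$ sparsity of Zhang and Zhang (2014). It holds if $\theta^*$ has at most $k$ nonzero entries. Part (iv) only keeps the asymptotic variance away from zero. WZ assume that $X_{is}\Delta$ is sub-Gaussian. Given Assumption 4.2, this implies our conditions on $V_i\Delta$, for a larger $K$, by the Cauchy–Schwarz inequality.

Throughout, $\epsilon_n=\sqrt{k\log p/n_1}+\rho$, and $c_\lambda$ is a sufficiently large constant. Lemma 4.1 and Theorem 4.1 hold along every sequence of models in $\mathcal M_m(k,\rho)$, and hence uniformly over the class.

**Lemma 4.1.** If $\epsilon_n\to0$, then $|\hat\theta-\theta^*|=O_p(\epsilon_n)$.

### 4.1 Asymptotic normality

**Theorem 4.1.** Suppose Assumptions 2.1 and 4.1–4.3 hold and $\epsilon_n^2n/n_1\to0$. Then

$$\hat\tau-\tau=O_p(n^{-1/2}+\epsilon_n^m). \tag{12}$$

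If $\sqrt n\,\epsilon_n^m\to0$, then $\hat\sigma=O_p(1)$ and

$$\sqrt N(\hat\tau-\tau)/\hat\sigma\overset d\to\mathcal N(0,1). \tag{13}$$

If in addition $n_1=o(n)$, then $\hat\sigma_0=O_p(1)$ and

$$\sqrt N(\hat\tau-\bar\tau_n)/\hat\sigma_0\overset d\to\mathcal N(0,1). \tag{14}$$

For $n_1\asymp n$, the condition for (13) reads

$$k\log p=o(n^{1-1/m}),\qquad\rho=o(n^{-1/(2m)}).$$

Under these conditions $n_1/n$ may also tend to zero slowly enough, and then (14) applies as well.

If $|\theta^*|_1\le1$, as in WZ, Assumption 4.1(iii) holds with $k=\sqrt{n/\log p}$. The sparsity condition then becomes $\log p=o(n^{1-2/m})$. For $m\ge3$, inference is thus valid on the whole $l_1$-ball.

We next give primitive conditions for Assumption 4.2. Define

$$m_T=2\quad(T=2,3),\qquad m_T=\lfloor(T+3)/2\rfloor\quad(T\ge4).$$

**Proposition 4.1.** Fix $\beta^*$ and a distribution of $W_i$ with bounded support and nonsingular $H_2$. In each of the following cases, Assumption 4.2 holds for some $\nu>0$ and all large $K$.

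(a) $m=2$.

(b) $m\le m_T$, and for some set $\mathcal C$ of covariates with $\beta^*_{\mathcal C}\ne0$, the columns of $W_i$ in $\mathcal C$ have a bounded conditional density given the other columns.

(c) $m\le m_T$, and $W_i$ has a bounded density. Here the same constants work for every $\beta^*$, including $\beta^*=0$.

(d) $3\le m\le T$, the gaps $|(W_{is}-W_{is'})\beta^*|$, $s\ne s'$, are bounded away from zero, and $H_m(\beta^*/|\beta^*|)$ has rank $d-1$.

Case (b) permits time dummies and other discrete covariates. The densities need not be smooth, and they are not estimated.

### 4.2 Lower bounds

Fix a vector $\beta^0$ with $\beta_j^0\ne0$. Fix also a distribution of $W_i$ with bounded support that satisfies Assumption 4.2 at $\beta^0$. Let $K$ be sufficiently large. The next two theorems hold even if this distribution is known and the outcomes are binary. Infima are over all estimators.

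**Theorem 4.2.** For a fixed $\varsigma>0$, suppose that

$$n\le p\le e^{\sqrt n},\qquad 2d\le k\le p^{1/2-\varsigma},\qquad k\log p\le n^{1-\varsigma}.$$

There is $c>0$ such that the following hold for all large $n$.

(a) For every $m\ge2$,

$$\inf_{\tilde\beta_j}\ \sup_{\mathcal M_m(k,0)}P\Big(|\tilde\beta_j-\beta_j^*|\ge c\,\frac{k\log p}n\Big)\ge\frac14.$$

(b) For $m\ge4$,

$$\inf_{\tilde\tau}\ \sup_{\mathcal M_m(k,0)}P\Big(|\tilde\tau-\tau|\ge c\Big[\frac1{\sqrt n}+\Big(\frac{k\log p}n\Big)^{m/2}\Big]\Big)\ge\frac14.$$

By (12) with $n_1\asymp n$, the rate in (b) is the minimax rate. By (a) and (13), in the range $\sqrt n\ll k\log p\ll n^{1-1/m}$ the APE admits root-$n$ inference although its own slope coefficient does not.

Part (b) exploits the fact that only $m$ moments of $V_i\Delta$ are bounded. The next result uses bounded sub-Gaussian controls and shows that the panel length is also a constraint.

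**Theorem 4.3.** Let $m=m_T$ and $k\ge d+1$. Suppose $W_i\beta^0$ has a density that is bounded below by a positive constant on some cube $[x_1,x_2]^T$, $x_1<x_2$. Suppose that either

$$\text{(i)}\ \ \rho\,n^{1/(2m)}\to\infty\qquad\text{or}\qquad\text{(ii)}\ \ n^{-(1-1/m)}\log p\to\infty.$$

Then for every $A>0$ and all large $n$,

$$\inf_{\tilde\tau}\ \sup_{\mathcal M_m(k,\rho)}P\big(\sqrt n\,|\tilde\tau-\tau|\ge A\big)\ge\frac14.$$

Suppose the error $\zeta_i$ may be as large as the estimation error, so that $\rho^2\asymp k\log p/n$. Then (12) and case (i) show that uniform root-$n$ estimation is possible **if and only if** $k\log p=O(n^{1-1/m_T})$. Case (ii) shows that under exact sparsity ($\rho=0$), no weaker condition on $k\log p$ alone is sufficient.

### 4.3 Comparison with first-order debiasing

Theorem 4.1 has no counterpart of the conditions of WZ on the size of the selected model and on the coefficients outside it. With $m=2$, Assumption 4.2 is just the usual within rank condition, and the theorem gives a panel version of the range $k\log p=o(\sqrt n)$ of Hirshberg and Wager (2020). The orders $m\ge3$ go beyond that range. Unlike Chernozhukov et al. (2022) and Bradic et al. (2019), we do not compensate for a denser regression with a second sparse object. Our weights are explicit functions of the fitted indices and the covariates.

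As an illustration, take $T=7$, the panel length in the application of WZ, with a continuous policy variable as in Proposition 4.1(b). Up to logarithms, the admissible sparsity is $n^{1/5}$ in WZ (for a selected model of size $k$), $n^{1/2}$ with first-order debiasing, and $n^{4/5}$ here.

The costs are sample splitting and Assumption 4.2. The variance of $\hat\tau$ may also exceed that of an estimator that knows the correct sparse model. We make no claim of efficiency.

### 4.4 Comparison with higher-order orthogonality

Mackey et al. (2018) and Jin, Mackey and Syrgkanis (2025) obtain exponents of the form $1-1/m$ in the partially linear model. They use a sparse treatment equation with non-Gaussian noise. We have no equation for the policy variable.

Bonhomme et al. (2024) construct orthogonal moments of any order, including moments for average effects, from a conditional likelihood. In a probit panel this requires the joint distribution of the outcomes over time. Bonhomme, Jochmans, Newey and Weidner (2026) replace the likelihood with moment conditions, using independent copies of the data and a preliminary estimate of an inverse Jacobian or a reduced version of it. By Theorem 4.2(a), no such construction can give root-$n$ estimation of the slopes over our class beyond the square-root barrier.

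Unit-specific series regressions are used by Chernozhukov, Deaner, Gao, Hausman and Newey (2026) for nonseparable panels. Beyhum, Dhaene, Pakel and Weidner (2026) treat average effects under fixed effects with a likelihood and growing $T$. In our setting $T$ is fixed, and the polynomial approximation improves because the first step shrinks the remaining heterogeneity. The mechanism behind Theorem 4.3, that too many units have nearly singular within-unit designs, is related to the irregularity found by Graham and Powell (2012).

## 5 Conclusion and future directions

Within-unit variation allows root-$n$ inference on APEs well beyond the square-root barrier, without a model of serial dependence. In this range APEs are strictly easier to estimate than slopes.

Some questions remain open. Theorem 4.2(b) does not cover $m=2,3$. Theorem 4.3(ii) needs $\log p$ to grow as a power of $n$, so we have not determined the threshold when sparsity is exact, the controls are sub-Gaussian and $p$ is polynomial in $n$. Our lower bounds use unrestricted serial dependence and time-constant controls that are not functions of $W_i$. They need not hold in smaller models.

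## A Main proofs

**Proof of Lemma 4.1.** We use the convex localization argument of van de Geer (2008). Let $\lambda=\sqrt{\log p/n_1}$ and $L(y,z)=-y\log\Phi(z)-(1-y)\log\Phi(-z)$. The loss is convex in $z$, and its second derivative is bounded away from zero on compact sets, uniformly in $y\in[0,1]$. Hence, with $\psi(v)=\min(v^2,|v|)$,

$$L(y,z+v)-L(y,z)\ge \partial_zL(y,z)\,v+c\,\psi(v)\quad\text{for bounded }z\text{ and all }v.$$

The score $S_i=\sum_s\partial_zL(Y_{is},X_{is}\theta^*)X_{is}$ has bounded entries, and $\partial_zL(y,z)$ is a bounded multiple of $y-\Phi(z)$. By (2) and the Cauchy–Schwarz inequality, $|ES_i\Delta|\le C\rho|\Delta|$. By Hoeffding's inequality, $|(\mathbb E_{I_0}-E)S_i|_\infty\le C_1\lambda$ with probability tending to one.

Since $\psi(v)\ge v^2-|v|^3$, there is $c_0>0$ such that $E\sum_s\psi(X_{is}\Delta)\ge c|\Delta|^2$ whenever $|\Delta|\le c_0$. Splitting the coordinates according to whether $|\theta_l^*|>\lambda$, Assumption 4.1(iii) gives

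$$|\theta^*|_1-|\theta^*+\Delta|_1\le-|\Delta|_1+2\sqrt k|\Delta|+2k\lambda.$$

Let $\mathcal B=\{\Delta:|\Delta|_1\le r,\ |\Delta|\le c_0\}$ for a nonrandom $r>0$. By Lemma B3(a), with probability tending to one, every $\Delta\in\mathcal B$ for which $\theta^*+\Delta$ does at least as well as $\theta^*$ in (7) satisfies

$$c|\Delta|^2\le C_1\lambda|\Delta|_1+C_2\lambda r+C\rho|\Delta|+c_\lambda\lambda\big(-|\Delta|_1+2\sqrt k|\Delta|+2k\lambda\big).$$

For $c_\lambda\ge C_1+C_2+1$ this implies

$$\tfrac c2|\Delta|^2+(C_2+1)\lambda|\Delta|_1\le C_2\lambda r+C_3\epsilon_n^2,$$

with constants that do not depend on $r$. Take $r=2C_3\epsilon_n^2/\lambda$. Then $|\Delta|_1<r$ and $|\Delta|\le C\epsilon_n<c_0$, so no such $\Delta$ lies on the boundary of $\mathcal B$. By convexity, $\hat\theta-\theta^*$ lies in $\mathcal B$ and obeys the same bound. □

**Proof of Theorem 4.1.** We analyze each fold conditionally on the earlier folds, and $E$ integrates over a fresh unit. Write

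$$e=\beta^*-b,\qquad\delta_i=V_i\gamma^*+\zeta_i-h_i,\qquad U_i=R_i-E(R_i\mid Z_i).$$

If $|e|\le1/K$, then $z_i$, $R_i$ and $U_i$ are bounded. In that case also $u\in\mathcal U$, because $(I_d-uu^\top)\beta^*=(I_d-uu^\top)e$. Lemma 4.1 and the induction below show that $|e|\le1/K$ for every iterate, with probability tending to one.

Truncation gives $|\delta_i|\le|V_i(\hat\gamma-\gamma^*)|+|\zeta_i|$. Lemma 4.1, Assumptions 4.2–4.3 and Hölder's inequality yield

$$\sup_{u\in\mathcal U}E[(1+|\ell_i(u)|)|\delta_i|^r]=O_p(\epsilon_n^r),\qquad0\le r\le m. \tag{15}$$

*Step 1: one regression.* Let $f_i(w)=F(wb+h_i,\delta_i+we)$ for row vectors $w$. By (2),

$$E(R_{is}\mid Z_i)=E(f_i(W_{is})\mid Z_i).$$

Let $B_{ri}$ be the bound in Lemma A1 at $\delta=\delta_i$. Since $M_{ri}$ removes the polynomial in that lemma,

$$M_{ri}E(R_i\mid Z_i)=M_{ri}W_i\Pi_re+O(E(B_{ri}\mid Z_i)).$$

Both $\hat H_r$ and $H_r$ vanish on the kernel of $\Pi_r$, and $\hat H_r-H_r=O_p(|J|^{-1/2})$. By Assumption 4.2, $\hat H_r^+\hat H_r=\Pi_r$ with probability tending to one, and $\hat H_r^+-H_r^+=O_p(|J|^{-1/2})$. The Markov and Chebyshev inequalities now give

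$$\hat e_r-\Pi_re=\hat H_r^+\mathbb E_J[W_i^\top M_{ri}U_i]+O_p(EB_{ri})=O_p(|J|^{-1/2}+EB_{ri}). \tag{16}$$

*Step 2: the iterates, for $m\ge3$.* Put $\epsilon=\epsilon_n+n_1^{-1/4}$ and $r_l=n_1^{-1/2}+\epsilon^{l+1}$. Let $e^l$, $u^l$ and $\Pi^l$ be the values of $e$, $u$ and $\Pi_m$ at $b^l$. We claim that, for $1\le l\le m-2$,

$$|e^l|=O_p(r_l+|\beta^*|\epsilon^2),\qquad|\Pi^le^l|=O_p(r_l). \tag{17}$$

In particular, $|e^l|=O_p(\epsilon^2)$. For $l=1$, (15), (16) and $|e^0|=O_p(\epsilon)$ give $|e^1|=O_p(r_1)$.

Suppose (17) holds for some $l<m-2$. The regressions computed at $b^l$ then satisfy

$$|\hat e_2-e^l|=O_p(n_1^{-1/2}+\epsilon|e^l|+|b^l|\epsilon^2)=O_p(r_{l+1}+|\beta^*|\epsilon^2),$$

$$|\hat e_m-\Pi^le^l|=O_p(n_1^{-1/2}+\epsilon|\Pi^le^l|+\epsilon^m)=O_p(r_{l+1}).$$

By (8),

$$e^{l+1}=u^lu^{l\top}(e^l-\hat e_2)+(\Pi^le^l-\hat e_m).$$

This proves the first part of (17) for $l+1$. It also gives

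$$|\Pi^{l+1}e^{l+1}|=O_p\big(r_{l+1}+\epsilon^2|\beta^*|\,|\Pi^{l+1}u^l|\big).$$

Both $|\Pi^{l+1}u^l|$ and $|\Pi^lu^{l+1}|$ equal the sine of the angle between $u^l$ and $u^{l+1}$. Therefore

$$|b^{l+1}|\,|\Pi^{l+1}u^l|=|\Pi^lb^{l+1}|=|\hat e_m|=O_p(r_l).$$

The bound on $|e^{l+1}|$ and $\epsilon\to0$ imply $|\beta^*|\le2|b^{l+1}|+O_p(r_{l+1})$. Hence $|\beta^*|\,|\Pi^{l+1}u^l|=O_p(r_l)$. Since $\epsilon^2r_l\le r_{l+1}$, the induction is complete. No lower bound on $|\beta^*|$ has been used.

*Step 3: linear expansion.* We have

$$\Phi(w\beta^*+V_i\gamma^*+\zeta_i)=\Phi(wb+h_i)+\phi(wb+h_i)f_i(w).$$

Differentiating in $w_j$ at $w=W_{it}$ and using (9) gives

$$\tau_i=b_j\phi(z_{it})+q_i^\top E(R_i\mid Z_i)+E(\mathcal D_if_i\mid Z_i),$$

where

$$\mathcal D_if=\phi(z_{it})\Big[\partial_jf(W_{it})-u_j\sum_s\ell_{is}f(W_{is})\Big].$$

By (4), $\mathcal D_i$ vanishes on every function $P(wu)$ with $\deg P\le m-2$. It maps the function $w\Pi_me$ to $g_i^\top\Pi_me$. Lemma A1 thus gives

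$$\tau_i=b_j\phi(z_{it})+q_i^\top E(R_i\mid Z_i)+g_i^\top\Pi_me+O\big((1+|\ell_i|)E(B_{mi}\mid Z_i)\big). \tag{18}$$

Also $\hat\tau=\mathbb E_I[b_j\phi(z_{it})+q_i^\top R_i]+\hat g^\top\hat e_m$, and $\hat g-Eg_i=O_p(n^{-1/2})$. Combining this with (16) and (18),

$$\hat\tau-\mathbb E_I\tau_i=\mathbb E_I[\hat a_i^\top U_i]+O_p\big(E[(1+|\ell_i|)B_{mi}]\big).$$

For $m=2$, the remainder is $O_p(\epsilon_n^2)$. For $m\ge3$, by (15) and (17), it is

$$O_p(\epsilon r_{m-2}+\epsilon^m)=O_p(\epsilon n_1^{-1/2}+\epsilon^m)=O_p(\epsilon_n^m)+o_p(n^{-1/2}).$$

The last equality uses $\epsilon_n^2n/n_1\to0$ and $n_1^{-3/4}=o(n^{-1/2})$.

Let $a_i=q_i+M_{mi}W_iH_m^+Eg_i$. Then

$$\mathbb E_I[(\hat a_i-a_i)^\top U_i]=(\hat H_m^+\hat g-H_m^+Eg_i)^\top\mathbb E_I[W_i^\top M_{mi}U_i]=O_p(n^{-1}).$$

Consequently

$$\hat\tau-\mathbb E_I\tau_i=\mathbb E_I[a_i^\top U_i]+O_p(\epsilon_n^m)+o_p(n^{-1/2}). \tag{19}$$

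Since $\tau_i$ is bounded and $E|a_i|^{2+\nu}\le C$, this proves (12).

*Step 4: normality.* Let $\sigma_0^2=E(a_i^\top U_i)^2$ and $\sigma^2=\sigma_0^2+\operatorname{var}(\tau_i)$. Both are bounded. To bound them below, let $v_i=(W_{isj}-W_{itj})_{s\le T}$. The entries of $\ell_i$ sum to zero and $v_{it}=0$, so $q_i^\top v_i=\phi(z_{it})-g_{ij}$. For $m\ge3$, (4) gives $\ell_i^\top W_iu=1$ and hence $u^\top g_i=0$. Thus $\Pi_mg_i=g_i$ for every $m$. As $E[W_i^\top M_{mi}v_i]=H_m\iota_j$, we obtain

$$E[a_i^\top v_i]=E\phi(z_{it})\ge c.$$

Hence $E|a_i|^2\ge c$, and Assumption 4.1(iv) gives $\sigma_0^2\ge c$.

Lyapunov's theorem, applied conditionally on the earlier folds, shows that $\sqrt N\,\mathbb E_I[a_i^\top U_i]/\sigma_0$ and $\sqrt N\,\mathbb E_I[\tau_i-\tau+a_i^\top U_i]/\sigma$ are asymptotically standard normal. Moreover, $\bar\tau_n-\mathbb E_I\tau_i=O_p(\sqrt{n_1}/n)$, which is $o_p(n^{-1/2})$ if $n_1=o(n)$. With (19), this proves (13) and (14) with $\sigma,\sigma_0$ in place of $\hat\sigma,\hat\sigma_0$.

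*Step 5: variance estimation.* Both $|E(R_i\mid Z_i)|$ and $|b_j\phi(z_{it})-\tau_i|$ are at most $C\min\{1,|e|+E(|\delta_i|\mid Z_i)\}$. Also $\max_{i\in I}|\hat a_i-a_i|=o_p(1)$. The Hölder and Markov inequalities then give

$$\mathbb E_I(\hat a_i^\top R_i-a_i^\top U_i)^2+\mathbb E_I(b_j\phi(z_{it})-\tau_i)^2=o_p(1).$$

The squares of $a_i^\top U_i$ and of $\tau_i-\tau+a_i^\top U_i$ have bounded moments of order $1+\nu/2$, so they obey the weak law of large numbers. Thus $\hat\sigma_0^2-\sigma_0^2=o_p(1)$ and $\hat\sigma^2-\sigma^2=o_p(1)$. □

From here on we drop the index $i$ where possible.

**Proof of Proposition 4.1.** Case (a) is immediate. In case (d), for large $K$ every $u\in\mathcal U$ is close to $\pm\beta^*/|\beta^*|$. The points $W_su$ are then separated, so $\ell(u)$ is bounded and $H_m(u)$ is continuous. The claim follows since $H_m(u)u=0$.

Consider (b) and (c) with $D=m-2\ge1$. The condition $m\le m_T$ gives

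$$T-D>\max(D,2).$$

In case (c), let $\mathcal C$ contain all covariates. For large $K$, the set $\mathcal U$ lies in a fixed compact set of unit vectors on which $|u_{\mathcal C}|\ge c$. On that set, $x=Wu$ has a uniformly bounded density and bounded support.

*The rank condition.* Choose $l\in\mathcal C$ with $u_l\ne0$, and suppose $H_m(u)v=0$. After subtracting a multiple of $u$, we may assume $v_l=0$. Then $y=Wv$ depends only on the other columns of $W$. Given those columns, $x$ has a density. Almost surely, the $y_s$ are the values at the $x_s$ of a polynomial of degree at most $T-2$, so the divided difference

$$\sum_s\frac{y_s}{\prod_{r\ne s}(x_s-x_r)}$$

is zero. A rational function of $x$ that vanishes on a set of positive measure vanishes identically. Multiplying by $x_s-x_r$ and letting $x_r\to x_s$ gives $y_s=y_r$. Hence $H_2v=0$, and so $v=0$.

The kernel of $H_m(u)$ is therefore spanned by $u$. The $x_s$ are almost surely distinct, so $H_m$ is continuous by bounded convergence. Compactness gives $H_m(u)\succeq c\,\Pi_m$.

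*The moment condition.* By duality,

$$|\ell|=\max\Big\{P'(x_t):\ \deg P\le D,\ \sum_sP(x_s)^2\le1\Big\}.$$

Now put $y_s=x_s-x_t$ for $s\ne t$. If $|\ell|>1/\varepsilon$, there is a polynomial $f$ of degree at most $D$ with $f(0)=0$, $f'(0)=1$ and $|f(y_s)|\le2\varepsilon$ for all $s\ne t$.

Choose a set $J$ of $D-1$ periods other than $t$ that maximizes $|\det(y_r^l)_{r\in J,\,2\le l\le D}|$. The maximum is almost surely positive. Let

$$f_J(y)=y\prod_{r\in J}(1-y/y_r).$$

The difference $f-f_J$ lies in the span of $y^2,\dots,y^D$ and agrees with $f$ at $y_r$ for $r\in J$. By Cramer's rule and the choice of $J$, $|(f-f_J)(y_s)|\le2(D-1)\varepsilon$ for every $s$. So each of the $T-D$ remaining points $y_s$ lies in

$$\mathcal A=\{y:\ |y|\le C,\ |f_J(y)|\le2D\varepsilon\}.$$

Take $y\in\mathcal A$, and let $\varrho$ be its distance to the nearest root of $f_J$. If that root is $0$, then $|y-y_r|\ge|y_r|/2$ for all $r\in J$, so $\varrho\le C\varepsilon$. If that root is $y_r$, then $|y|\ge|y_r|/2$, and $|y-y_{r'}|\ge\max(\varrho,|y_r-y_{r'}|/2)$ for the other $r'\in J$. In this case, for any $\vartheta\in(0,1)$,

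$$\varrho^{\,D-1-(D-2)\vartheta}\le C\varepsilon\prod_{r'\in J\setminus\{r\}}|y_r-y_{r'}|^{-\vartheta}.$$

Since $T-D>\max(D,2)$, we can choose $(a,\vartheta)$ near $(2,1/2)$ with

$$2<a\le T-D,\qquad a\vartheta<1,\qquad a[D-1-(D-2)\vartheta]\le T-D.$$

As $\varrho$ is bounded, it follows that

$$\operatorname{Leb}(\mathcal A)^{T-D}\le C\varepsilon^a\Big(1+\sum_{r\in J}\ \prod_{r'\in J\setminus\{r\}}|y_r-y_{r'}|^{-a\vartheta}\Big).$$

The factor in parentheses is integrable in $(y_r)_{r\in J}$ over bounded sets. Summing over the possible sets $J$ and using the bounded density gives $P(|\ell|>1/\varepsilon)\le C\varepsilon^a$. Any $\nu<a-2$ works. □

The remaining proofs use the outcome distributions $Q_W(\pi)$ and the constant $c_1$ of Lemma B1. We write $z_s=W_s\beta^0$, and $\Phi$ acts on vectors coordinatewise.

**Proof of Theorem 4.2.** Let $\kappa$, $\omega$, $k'$ and $\xi$ be as in Lemma A2, so that $\omega^2\asymp k\log p/n$.

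(a) Apply Lemma A2 with $\Lambda=0$ and $\beta=\beta^0\sqrt{1+\omega^2}$. Replace the $k'$ random signs in $\xi$ by standard normal variables, one at a time. The first three moments agree and the truncation is negligible, so Taylor's theorem gives

$$E[\Phi(W_s\beta+\xi)\mid W]=\Phi\Big(\frac{W_s\beta}{\sqrt{1+\omega^2}}\Big)+O(k'\kappa^4)+o(n^{-1})=\Phi(z_s)+o(n^{-1/2}).$$

By Lemmas A2, B1 and B3(b), the mixture is within $o(1)$ in total variation of the model with slope $\beta^0$ and $\gamma^*=0$. The two values of $\beta^*_j$ differ by at least $|\beta_j^0|\omega^2/3$. Lemma B3(b) gives the claim.

(b) We first obtain the term $n^{-1/2}$. Take independent random signs as controls and conditionally independent binary outcomes with means $\Phi(z_s+\gamma_1)$. The map $\gamma_1\mapsto\beta_j^0E\phi(z_t+\gamma_1)$ is analytic and nonconstant, so its derivative is nonzero at some point of $(0,1)$. Moving $\gamma_1$ from that point by $c/\sqrt n$ changes $\tau$ by order $n^{-1/2}$, at a $\chi^2$-divergence of at most $Cc^2/n$ per unit. Lemma B3(b) applies for small $c$.

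It remains to obtain the term $\omega^m$ when $\omega^m\ge n^{-1/2}$. For $|\lambda|\le c_1/2$, define

$$f_s(\lambda)=E[\Phi(z_s+\xi)\mid W,\Lambda=\lambda],\qquad g(\lambda)=E[\phi(z_t+\xi)\mid W,\Lambda=\lambda].$$

Let $g^\perp$ be the residual of $g$ after projection on $1,f_1,\dots,f_T$ in $L^2[-c_1/2,c_1/2]$. Put $\psi=g^\perp/\sup|g^\perp|$, with $0/0=0$.

Consider two distributions of $\Lambda$ given $W$. Under both, $\Lambda=0$ with probability $1-\omega^m$. Otherwise $\Lambda$ has density $(1+\psi)/c_1$ under the first and $(1-\psi)/c_1$ under the second. Apply Lemma A2 to each, with $\beta=\beta^0$. Since $\psi$ is orthogonal to every $f_s$, both give the same $\bar\pi$. The two mixtures are therefore within $o(1)$ of each other in total variation. Their APEs differ by

$$\frac{2\beta_j^0\omega^m}{c_1}\,E\Big[\frac{\int(g^\perp)^2}{\sup|g^\perp|}\Big]+o(n^{-1}).$$

Fix $W$. Because $E[(\xi-\Lambda)^2\mid W,\Lambda]\le\omega^2\to0$, the functions $f_s$ and $g$ converge uniformly to $\Phi(z_s+\cdot)$ and $\phi(z_t+\cdot)$. If $z_s=z_{s'}$, then $f_s=f_{s'}$, and we keep only one of them. The remaining limits, together with $1$, are linearly independent. Indeed, their derivatives divided by $\phi(\lambda)$ are nonzero multiples of $e^{-z_s\lambda}$ and of $(z_t+\lambda)e^{-z_t\lambda}$.

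Hence $g^\perp$ converges uniformly to a nonzero function. By Fatou's lemma, the expectation in the last display has a positive lower limit. Lemma B3(b) completes the proof. □

**Proof of Theorem 4.3.** We use two distributions of the heterogeneity with prescribed moment differences, a standard device in functional estimation (see Cai and Low, 2011).

*Step 1: a perturbation that is small at the observed indices.* For any $c_3,A'>0$, we construct a polynomial $P_W$ of degree at most $m-1$, whose coefficients are bounded functions of $W$, such that

$$P_W(z_t)=0,\qquad E\sum_sP_W(z_s)^2=c_3,\qquad E[\phi(z_t)P_W'(z_t)]\ge A'. \tag{20}$$

If $T\le3$, let $P^\circ(z)=z-z_t$, and let $\mathcal E$ be the sure event. If $T\ge4$, fix $t'\ne t$ and let

$$P^\circ(z)=(z-z_t)\Big(\frac{z-z_{t'}}{z_t-z_{t'}}\Big)^{m-2},\qquad\mathcal E=\{|z_t-z_{t'}|\ge(x_2-x_1)/4\}.$$

In both cases $(P^\circ)'(z_t)=1$. Put $\Omega=\sum_sP^\circ(z_s)^2$, and let $\varepsilon>0$ be small.

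For $T\le3$, all indices lie within $\varepsilon$ of $z_t$ with probability at least $c\varepsilon^{T-1}$, and then $\Omega\le C\varepsilon^2$. For $T\ge4$, with probability at least $c\varepsilon^{T-2}$, the event $\mathcal E$ holds and all $z_s$ with $s\ne t$ lie within $\varepsilon$ of $z_{t'}$. Then $\Omega\le C\varepsilon^{2(m-2)}$, and $2(m-2)\ge T-2$. In both cases $P(\mathcal E,\Omega\le y)\ge cy$ for small $y$. Hence

$$\Gamma(y)=E[\Omega^{-1}1\{\mathcal E,\Omega\ge y\}]\to\infty\quad\text{as }y\downarrow0.$$

For small enough $y$, the polynomial $P_W=\sqrt{c_3/\Gamma(y)}\ \Omega^{-1}1\{\mathcal E,\Omega\ge y\}P^\circ$ satisfies (20).

*Step 2: two distributions of the heterogeneity.* The ratio $\Phi^{(r)}/\phi$ is a polynomial of exact degree $r-1$. So we can write $\phi P_W=\sum_{r=1}^m\kappa_r(W)\Phi^{(r)}/r!$ with bounded $\kappa_r$. Choose polynomials $\psi_r$ with $\frac12\int_{-1}^1\psi_r(x)x^l\,dx=1\{r=l\}$ for $0\le l\le m$.

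Put $\omega=Bn^{-1/(2m)}$ for a constant $B\geq1$. Let $G_0$ be uniform on $[-1,1]$. Given $W$, let $G_1$ have density

$$\frac12\Big(1+n^{-1/2}\sum_{r=1}^m\omega^{-r}\kappa_r(W)\psi_r(x)\Big),\qquad|x|\le1.$$

Define $G_1^\circ$ by omitting the term $r=1$, and put $G_0^\circ=G_0$. For large $B$ and $n$, all these densities lie in $[1/4,3/4]$. Both $G_0^\circ$ and $G_1^\circ$ have mean zero. Taylor's theorem gives

$$\int\Phi(z+\omega x)\,d(G_1-G_0)=n^{-1/2}(\phi P_W)(z)+O(\omega^{m+1}),$$

$$\int\phi(z+\omega x)\,d(G_1-G_0)=n^{-1/2}(\phi P_W)'(z)+O(\omega^{m+1}),$$

and $\omega^{m+1}=o(n^{-1/2})$.

For $v\in\{0,1\}$, let $\bar P_v$ be the distribution of $(W,Y)$ with $Y\mid W\sim Q_W(\int\Phi(z+\omega x)\,dG_v)$. By (20) and Lemma B1, $\chi^2(\bar P_1,\bar P_0)\le(Cc_3+o(1))/n$. Fix $c_3$ so small that $\bar P_0^n$ and $\bar P_1^n$ are eventually within $1/4$ in total variation. Fix $A'$ so large that the numbers

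$$\tau^{(v)}=\beta_j^0\,E\int\phi(z_t+\omega x)\,dG_v,\qquad v=0,1,$$

eventually differ by at least $2A/\sqrt n$.

*Step 3: case (i).* Take $\beta^*=\beta^0$, $\gamma^*=0$, and independent random signs as controls. Under hypothesis $v$, let $\zeta/\omega\sim G_v$ given $W$, and $Y\mid Z,\zeta\sim Q_W(\Phi(z+\zeta))$. Eventually $|\zeta|\le\rho$, so both models lie in the class by Lemmas B1 and B2. Since $Q_W$ is affine, $(W,Y)\sim\bar P_v$. The APE is $\tau^{(v)}$, and Lemma B3(b) applies.

*Step 4: case (ii).* Take $\beta^*=\beta^0$ and $\zeta=0$. Split the nonconstant controls into blocks $0$ and $1$, each of size at least $p/3$. In the reference design, the controls are independent given $W$, and those in block $v$ have distribution $G_v^\circ$.

Under hypothesis $v$, choose $l$ uniformly from block $v$. Change the distribution of $V_l$ to $G_v$, and let $Y\mid Z\sim Q_W(\Phi(z+\omega V_l))$. The APE is $\tau^{(v)}$. Given $W$, the controls are bounded and independent, have variances bounded below, and at most one has nonzero mean. These models therefore lie in the class by Lemmas B1 and B2, with $K$ not depending on $A$.

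Let $\tilde P_v$ combine $\bar P_v$ with the reference design, making $V$ and $Y$ independent given $W$. The one-unit likelihood ratio $L_l$ of model $l$ with respect to $\tilde P_v$ depends only on $(W,Y,V_l)$, and it has mean one given $(W,Y)$. Hence $E_{\tilde P_v}[L_lL_{l'}]=1$ for $l\ne l'$. Also,

$$|L_l-1|=O(\omega+n^{-1/2}\omega^{-1})=O(\omega).$$

The $\chi^2$-divergence of the $n$-unit mixture from $\tilde P_v^n$ is thus at most $3p^{-1}\exp\{O(n\omega^2)\}$. This tends to zero because $n\omega^2=B^2n^{1-1/m}=o(\log p)$. The total variation distance between $\tilde P_0^n$ and $\tilde P_1^n$ equals that between $\bar P_0^n$ and $\bar P_1^n$. Lemma B3(b) applies again. □

**Lemma A1.** Let $b=|b|u$ with $|u|=1$ and $|b|\le K+1$. Let $|h|\le K$, $|e|\le1$, $\delta\in\mathbb R$ and $r\in\{2,m\}$. There is a polynomial $P$ of degree at most $r-2$, with bounded coefficients that are continuous in $(h,\delta)$, such that the function

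$$w\mapsto F(wb+h,\delta+we)-P(wu)-w\Pi_re$$

and its gradient are bounded by $CB_r$ on $\{|w|_\infty\le K\}$. Here

$$B_2=|e|(|\delta|+|e|)+|b|\delta^2,\qquad B_r=|\Pi_re|(|\delta|+|e|)+|\delta|^r+|e|^{r/2}\quad(r\ge3).$$

*Proof.* By (11), $\partial_z^aF(z,v)=\int_0^v(-y)^ae^{-zy-y^2/2}\,dy$. For bounded $z$, this function and its $v$-derivatives are bounded in $v\in\mathbb R$, and it vanishes to order $a+1$ at $v=0$. Hence, for bounded $z$ and all $v$,

$$|\partial_z^a\partial_v^lF(z,v)|\le C|v|^{\max(a+1-l,\,0)},\qquad|\partial_vF(z,v)-1|\le C|v|. \tag{21}$$

Write $e=\eta u+\Pi_re$, where $\eta=0$ if $r=2$ and $\eta=u^\top e$ otherwise. Let $G(x)=F(|b|x+h,\delta+\eta x)$. Then

$$F(wb+h,\delta+we)-G(wu)-w\Pi_re=w\Pi_re\int_0^1\big[\partial_vF(wb+h,\ \delta+\eta wu+y\,w\Pi_re)-1\big]\,dy.$$

By (21), the right side and its gradient are at most $C|\Pi_re|(|\delta|+|e|)$.

Let $P$ be the Taylor polynomial of $G$ at zero of degree $r-2$. On a bounded interval around zero, $|G-P|+|G'-P'|\le C\sup|G^{(r-1)}|$. For $r=2$, (21) gives $|G'|\le C|b|\delta^2$. For $r\ge3$, the chain rule and (21) give

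$$|G^{(r-1)}|\le C\sum_{l=0}^{r-1}|\eta|^l(|\delta|+|\eta|)^{\max(r-2l,\,0)}\le C(|\delta|+|e|^{1/2})^r,$$

because $|\eta|\le|e|\le1$. □

The next lemma shows that sparse controls can imitate unobserved heterogeneity. Its proof uses the second-moment method with a random support, as in Cai and Guo (2017). Put

$$k'=k-d,\qquad p'=p-d-1,\qquad\kappa^2=c_2\frac{\log p}n,\qquad\omega^2=k'\kappa^2,$$

where $c_2\in(0,1]$ is a small constant. Let $\Lambda$ be a latent variable with $|\Lambda|\le c_1/2$. We require that either $\Lambda=0$, or

$$m\ge4\quad\text{and}\quad P(\Lambda\ne0\mid W)=\omega^m\ge n^{-1/2}.$$

Put $\mu=\Lambda/(k'\kappa)$. In the second case $k'\kappa=\omega^2/\kappa\ge n^{1/4-1/m}\ge1$, so $|\mu|\le1/2$ in both cases. Given $(W,\Lambda)$, let $\xi$ be $\kappa$ times a sum of $k'$ independent signs of mean $\mu$, truncated to $[-c_1,c_1]$.

**Lemma A2.** Suppose the conditions of Theorem 4.2 hold. Let $\beta$ be $\beta^0$ or $\beta^0\sqrt{1+\omega^2}$, and let $\bar\pi=E[\Phi(W\beta+\xi)\mid W]$. Under $\bar P$, let $Y\mid W\sim Q_W(\bar\pi)$, and let the nonconstant controls be independent random signs that are independent of $(W,Y)$.

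For large $n$ there are models $P_S\in\mathcal M_m(k,0)$, indexed by the sets $S$ of $k'$ nonconstant controls, with slope $\beta$ and a common APE equal to $\beta_jE\phi(W_t\beta+\xi)+o(n^{-1})$. The uniform mixture of the $P_S^n$ is within $o(1)$ of $\bar P^n$ in total variation.

*Proof. Construction.* Define $\tilde P_S$ as follows. Given $(W,\Lambda)$, the nonconstant controls are independent signs, with mean $\mu$ on $S$ and mean zero elsewhere. Let $\xi$ be $\kappa\sum_{l\in S}V_l$ truncated to $[-c_1,c_1]$, and draw $Y$ from $Q_W(\Phi(W\beta+\xi))$.

By Hoeffding's inequality, truncation occurs with conditional probability at most $2\exp\{-c_1^2/(8\omega^2)\}=o(n^{-1})$. Obtain $P_S$ from $\tilde P_S$ by conditioning, given $W$, on no truncation. Then (2) holds with $\zeta=0$ and $\gamma_l^*=\kappa1\{l\in S\}$, and $|V\gamma^*|\le c_1$. The APE has the stated form, and $P_S^n$ is within $o(1)$ of $\tilde P_S^n$ in total variation.

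*Membership.* Let $\Delta$ be a unit vector supported on the nonconstant controls. Under $\tilde P_S$ and given $(W,\Lambda)$, the variable $V\Delta$ has mean at most $|\Lambda|/\omega$ in absolute value and variance at least $3/4$. Its centered version is sub-Gaussian with an absolute constant. Therefore

$$E(|V\Delta|^{\max(m,4)}\mid W)\le C\big(1+\omega^{-m}P(\Lambda\ne0\mid W)\big)\le2C.$$

Conditioning on no truncation at most doubles this bound. By the Cauchy–Schwarz inequality, it changes $\operatorname{var}(V\Delta\mid W)$ by $o(1)$. Lemmas B1 and B2 give $P_S\in\mathcal M_m(k,0)$.

*The mixture.* Condition on $(W_i,\Lambda_i)_{i\le n}$, whose distribution does not depend on $S$. For one unit, let $P_0$ make the controls independent random signs, independent of $Y$, and give $Y$ its conditional distribution under $\tilde P_S$. This distribution is $Q_W(\pi_\emptyset)$, where for $J\subseteq S$ we write

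$$\pi_J=E[\Phi(W\beta+\xi)\mid W,\Lambda,(V_l)_{l\in J}].$$

Let $L_S=d\tilde P_S/dP_0$ and $J=S\cap S'$. Under $P_0$, the ratios $L_S$ and $L_{S'}$ are independent given $Y$ and $(V_l)_{l\in J}$. Their common conditional mean is

$$L_J=\prod_{l\in J}(1+\mu V_l)\ \frac{Q_W(\pi_J)(Y)}{Q_W(\pi_\emptyset)(Y)}.$$

Hence

$$E_0[L_SL_{S'}]=E_0L_J^2=(1+\mu^2)^{|J|}\,\check E\big[1+\chi^2(Q_W(\pi_J),Q_W(\pi_\emptyset))\big],$$

where under $\check E$ the $V_l$, $l\in J$, are independent signs with mean $2\mu/(1+\mu^2)$.

The vector $\pi_J$ is a Lipschitz function of $\kappa\sum_{l\in J}V_l$. Its average over independent signs $V_l'$ of mean $\mu$ is $\pi_\emptyset$. By Lemma B1 and Jensen's inequality,

$$\check E\chi^2\le C\kappa^2\,\check E\Big[\sum_{l\in J}(V_l-V_l')\Big]^2\le C\kappa^2(2|J|+\mu^2|J|^2).$$

Since $\kappa^2|J|\le1$, we get $E_0[L_SL_{S'}]\le\exp\{C_4|J|(\kappa^2+\mu^2)\}$, where $C_4$ does not depend on $c_2$.

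If $\Lambda=0$, all $\mu_i$ vanish. Otherwise, with probability tending to one, at most $2n\omega^m$ of the $\Lambda_i$ are nonzero, and then

$$\sum_i\mu_i^2\le\frac{2n\omega^m}{(k'\kappa)^2}=2n\kappa^2\omega^{m-4}\le2n\kappa^2.$$

Choose $c_2\le\varsigma/(3C_4)$. On this event, Lemma B3(c) bounds the second moment of the $n$-unit mixture likelihood ratio by

$$E_{S,S'}\,p^{\varsigma|S\cap S'|}\le\exp(p^\varsigma k'^2/p')\to1.$$

The conditional total variation distance therefore tends to zero. Finally, integrating out $\Lambda$ turns $P_0$ into $\bar P$, because $Q_W$ is affine. □

## B Additional lemmas

**Lemma B1.** There are a constant $c_1\in(0,1]$ and distributions $Q_W(\pi)$ on $\{0,1\}^T$ with the following properties. They are defined on a convex set of vectors $\pi$ that contains $\Phi(W\beta+x)$ whenever $|\beta-\beta^0|\le c_1$ and $|x|\le c_1$. The map $\pi\mapsto Q_W(\pi)$ is affine. Each $Q_W(\pi)$ has mean $\pi$ and covariance matrix at least $cI_T$. Moreover,

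$$\chi^2(Q_W(\pi),Q_W(\pi'))\le C|\pi-\pi'|^2.$$

*Proof.* Let $\pi_s^0=\Phi(W_s\beta^0)$, and let $Q^0$ be the product Bernoulli distribution with these means. Put

$$Q_W(\pi)(y)=Q^0(y)\Big[1+\sum_s\frac{(\pi_s-\pi_s^0)(y_s-\pi_s^0)}{\pi_s^0(1-\pi_s^0)}\Big].$$

This has total mass one and mean $\pi$. If $|\pi-\pi^0|_\infty$ is below a small constant, the bracket lies in $[1/2,3/2]$. All cell probabilities are then bounded away from zero, which gives both inequalities. □

These outcomes can be generated by a threshold-crossing probit model. Given $Y$, draw each latent error from the standard normal distribution truncated to the appropriate side of its threshold. Each error is then standard normal given the covariates and $\zeta$.

**Lemma B2.** Let $W$ be as in Section 4.2. Suppose that every unit vector $\Delta$ supported on the nonconstant controls satisfies $\operatorname{var}(V\Delta\mid W)\ge c$ and $E(|V\Delta|^{\max(m,4)}\mid W)\le C$. Then Assumption 4.1(ii) and the conditions on $V$ in Assumption 4.3 hold for large $K$.

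*Proof.* The moment conditions follow because $\ell(u)$ is a function of $W$. For the eigenvalue, split a vector $\Delta\in\mathbb R^p$ into a slope part $\Delta_W$, an intercept $\Delta_0$ and a remainder $\Delta_V$. Let $\|\Delta\|^2=\sum_sE(X_s\Delta)^2$. Conditioning on $W$ gives $\|\Delta\|\ge c|\Delta_V|$. The within transformation gives $\|\Delta\|\ge c|\Delta_W|$. The triangle inequality then gives $|\Delta_0|\le C\|\Delta\|$. □

**Lemma B3.**

(a) Let $\psi$ be 2-Lipschitz with $\psi(0)=0$, and let $|X_{is}|_\infty\le K$. For every $r>0$, with probability at least $1-1/p$,

$$\sup_{|\Delta|_1\le r}|(\mathbb E_{I_0}-E)\psi(X_{is}\Delta)|\le Cr\sqrt{\log p/n_1}.$$

(b) Suppose a parameter is constant on each of two families of models, and its two values differ by at least $2r$. Suppose that mixtures of the $n$-unit distributions of the two families are within $1/2$ in total variation. Then every estimator errs by at least $r$ with probability at least $1/4$ under some model in the families. Also, the total variation distance between $P^n$ and $Q^n$ is at most $\frac12[(1+\chi^2(P,Q))^n-1]^{1/2}$.

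(c) If $S$ and $S'$ are independent uniform $k'$-subsets of a set of size $p'$, then $Ex^{|S\cap S'|}\le\exp(xk'^2/p')$ for all $x\ge1$.

*Remark.* These facts are standard. Part (a) follows from symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the maximal inequality for $2p$ sub-Gaussian variables, and the bounded differences inequality. Part (b) is Le Cam's method (Tsybakov, 2009, Chapter 2). Part (c) follows from the comparison of sampling with and without replacement in Hoeffding (1963, Theorem 4).
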